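# The price of tuning the AR(1) Karhunen–Loève transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of $\rho$-dependent multipliers in a linear flow graph that applies the $N$-point Karhunen–Loève transform (KLT) of an AR(1) source, with fixed row signs, to operator-norm accuracy $\varepsilon$ for every $\rho\in(0,1)$. Operations independent of $\rho$ are not counted. For fixed $\varepsilon\le1/\sqrt2$ the minimum is $(1-s+s\ln s+o(1))N$, where $s=(4/\pi)\arcsin\varepsilon$. If $\varepsilon\to0$ while $N\varepsilon/\log^3N\to\infty$, it is $(1+o(1))N$: one multiplication per sample. Counting plane rotations instead halves both values, and an asymptotically optimal graph then consists of a DCT-II, short Fourier transforms, one layer of rotations, and a low-rank term. At higher accuracy the price jumps. If $N\varepsilon\to0$, at least $(5/4-o(1))N$ multipliers are needed, even to serve only five fixed values of $\rho$. For $\varepsilon=N^{-\alpha}$ with $\alpha>0$ fixed, $(\lfloor\alpha\rfloor+1+o(1))N$ suffice.

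## 1 Introduction

The KLT of an AR(1) source is a family of orthogonal matrices $\mathbf W_N(\rho)$, one for each correlation coefficient. Its rows are sinusoids whose frequencies solve a transcendental equation [3]. As $\rho$ goes from 0 to 1, the family moves from the DST-I to the DCT-II [4]. Transform coders have mostly used the second endpoint, for which Chen, Smith, and Fralick gave a fast flow graph [5].

Following a recursive factorization [2], Reznik [1] recently showed that Chen's graph can be made to follow the whole family. For $N=2M$,

$$\mathbf W_N(\rho)=\mathbf P_N\big(\mathbf Q^{(s)}_M\mathbf C^{\rm II}_M\oplus\mathbf Q^{(a)}_M\mathbf C^{\rm IV}_M\big)\mathbf B_N.\tag{1}$$

The butterfly $\mathbf B_N$, the cosine cores, and the permutation $\mathbf P_N$ are fixed. Only the two corrections depend on $\rho$, and Ref. [1] regards their cost as the price of adaptivity. That price is two rotations at $N=4$, twelve at $N=8$, and $M(M-1)$ in general. At large $N$ the corrections are applied to a prescribed accuracy $\varepsilon$ in $O(rN)$ operations, with a compression rank $r$ that grows as $\varepsilon$ decreases.

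The same Cauchy structure underlies the DCT+ transforms [6] and the extensions of (1) to higher-order sources [7, 8]. Treating the KLT as a nonuniform Fourier transform, expanded as in [9, 10], gives $O\big(N\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ multiplications that depend on $\rho$. This is the smallest earlier count known to us, and we know of no earlier lower bound.

The present paper asks how low the price can go when the graph may be redesigned freely. As in the design of variable filters [11], we separate the fixed part of a graph from its *tunable* elements and count only the latter. Let $m_N(\varepsilon)$ be the least number of tunable multipliers in a loop-free linear graph that stays within $\varepsilon$ of $\mathbf W_N(\rho)$, in operator norm, for all $\rho\in(0,1)$. Let $r_N(\varepsilon)$ be the corresponding number of tunable plane rotations. Row signs are fixed, which loses nothing if the tuning is continuous.

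The first result (Theorem 5.3) is that, whenever $\varepsilon\le1/\sqrt2$ and $N\varepsilon/\log^3N\to\infty$,

$$m_N(\varepsilon),\ 2r_N(\varepsilon)=\big(1-s+s\ln s+o(1)\big)N,\qquad s=\tfrac4\pi\arcsin\varepsilon.\tag{2}$$

In this range the price therefore levels off at one multiplication, or half a rotation, per sample. The second result (Theorem 6.4) shows where the plateau ends:

$$m_N(\varepsilon),\ 2r_N(\varepsilon)\ge\big(\tfrac54-o(1)\big)N\qquad\text{if }N\varepsilon\to0.\tag{3}$$

Thus the range of (2) is best possible up to the factor $\log^3N$. We do not determine the constant beyond the jump. For $\varepsilon=N^{-\alpha}$ with $1<\alpha<2$, the ratio $m_N/N$ lies asymptotically between $5/4$ and $2$.

Both results come from one structural fact: the corrections for different values of $\rho$ almost commute. On a narrow frequency band each of them acts as a fractional shift of the DCT coefficients, and all shifts are rotations in a common basis. This gives (2). The amount of shift varies with frequency, however, which leaves commutators of size $1/N$. We detect them by a rank inequality for five values of $\rho$ placed on a pentagon, and this gives (3).

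The pentagon inequality is modeled on Strassen's commutator bound for tensor rank [12]. That bound concerns multipliers acting in parallel, whereas ours also covers multipliers in cascade. It uses the known fact that an odd skew-symmetric pattern can become invertible when its entries do not commute [13]. Our other tools are classical: exponential sums for Cauchy kernels [14], Toom–Cook multiplication [15], splittings into small rank plus small norm [16], and a discrete form of the Kohn–Nirenberg calculus [17].

Sec. 2 defines the model and recalls the eigenvectors. Sec. 3 writes the KLT in terms of fractional shifts, and Sec. 4 derives a bandwise factorization. Sec. 5 proves (2), Sec. 6 treats high accuracy, and Sec. 7 concludes.

## 2 Preliminaries

### 2.1 Notation and flow graphs

We write $j=\sqrt{-1}$, $\|\cdot\|$ for the operator norm, and $G(\psi)$ for the plane rotation by $\psi$. The matrix $\mathbf C^{\rm II}_N$ is the orthonormal DCT-II. The length $N$ is large and may have either parity.

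A *tunable flow graph* with $m$ elements is a product

$$\mathbf A(\rho)=\mathbf T_m\mathbf D_m(\rho)\mathbf T_{m-1}\cdots\mathbf T_1\mathbf D_1(\rho)\mathbf T_0.\tag{4}$$

The $\mathbf T_i$ are real matrices of any compatible sizes, independent of $\rho$. A multiplier is a factor $\mathbf D_i=c_i(\rho)\oplus\mathbf I$, and a rotation is a factor $\mathbf D_i=G(\psi_i(\rho))\oplus\mathbf I$. The functions $c_i,\psi_i$ are arbitrary. Every loop-free signal-flow graph with $m$ tunable branch gains has the form (4).

The numbers $m_N(\varepsilon)$ and $r_N(\varepsilon)$ are the least $m$, using multipliers only and rotations only respectively, such that

$$\|\mathbf A(\rho)-\mathbf W_N(\rho)\|\le\varepsilon\qquad\text{for all }\rho\in(0,1).$$

Our lower bounds for multipliers will allow complex $\mathbf T_i$ and $c_i$. A fixed complex matrix diagonalizes all $G(\psi)$, so these bounds apply to $2r_N$ as well. In the other direction, a multiplier with bounded $c(\rho)$ can be replaced by one rotation, by writing $c(\rho)$ as a fixed multiple of $\cos\psi(\rho)$.

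### 2.2 The AR(1) eigenvectors and their frequency offsets

The rows of $\mathbf W_N(\rho)$ are the unit eigenvectors of $[\rho^{|k-l|}]_{k,l=0}^{N-1}$, in order of decreasing eigenvalue. Put

$$\theta(\omega)=\arg(1-\rho e^{-j\omega}),\qquad \lambda(\omega)=\frac{1-\rho^2}{|1-\rho e^{-j\omega}|^2}=1+2\theta'(\omega).$$

**Proposition 2.1** (Phase equation, Refs. [1, 2]). *For $n=0,\dots,N-1$, the equation $(N+1)\omega+2\theta(\omega)=(n+1)\pi$ has a unique root $\omega_n\in(0,\pi)$, and*

$$[\mathbf W_N(\rho)]_{n,k}=\sqrt{\frac2{N+\lambda(\omega_n)}}\,\sin\big(\omega_n(k+1)+\theta(\omega_n)\big).\tag{5}$$

Ref. [1] writes the term $\lambda(\omega_n)$ in the normalization as $(-1)^n\sin(N\omega_n)/\sin\omega_n$. The two forms agree by the phase equation and the identity $\sin(\omega+2\theta)=\lambda\sin\omega$.

We always use the row signs of (5). Suppose a graph with continuous $c_i$ or $\psi_i$ is, at each $\rho$, within $\varepsilon<1$ of some row-sign variant of (5). Distinct variants are at distance 2, so the variant cannot change with $\rho$, and its signs can be absorbed in $\mathbf T_m$.

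For real $\nu\in[0,N-1]$, let $\omega(\nu)$ solve the phase equation with $\nu$ in place of $n$. Define the *offset* from the DCT grid and the *gain* by

$$\delta(\nu)=\frac{N\omega}\pi-\nu=1-\frac{\omega+2\theta(\omega)}\pi,\qquad \gamma(\nu)=\Big(1+\frac{\lambda(\omega)}N\Big)^{-1/2}.$$

Then (5) becomes

$$[\mathbf W_N(\rho)]_{n,k}=\gamma(n)\sqrt{\tfrac2N}\,\cos\Big(\frac{\pi n(2k+1)}{2N}+\pi\delta(n)\Big(\frac{2k+1}{2N}-\frac12\Big)\Big).\tag{6}$$

On $(0,\pi)$ we have $\theta>0$, and $\omega+2\theta$ increases from $0$ to $\pi$. Hence

$$0<\delta(\nu)<\bar\delta(\nu):=\frac{N-\nu}{N+1}.\tag{7}$$

For $\nu\ge1$ both ends are approached. As $\rho\to0$ we have $\theta\to0$ and $\delta\to\bar\delta$. As $\rho\to1$ we have $\theta\to(\pi-\omega)/2$ uniformly on $[\pi/N,\pi]$, and $\delta\to0$.

**Lemma 2.2** (Slow variation). *For each $k\ge1$, uniformly in $N$, $\rho\in(0,1)$, and $\nu\in[1,N-1]$,*

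$$1-\gamma(\nu)=O(1/\nu),\qquad |\delta^{(k)}(\nu)|+|\gamma^{(k)}(\nu)|=O_k(\nu^{-k}).$$

*Proof.* The $i$-th derivative of $\log(1-\rho e^{-j\omega})$ is a fixed polynomial of degree $i$ in $1/(1-\rho e^{-j\omega})$. Also $|1-\rho e^{-j\omega}|\ge\sin(\omega/2)\ge\omega/\pi$. Therefore $\lambda^{(i)}(\omega)=O_i(\omega^{-i-1})$ for $i\ge0$.

Regard $\ell=\lambda/N>0$ as a function of $w=N\omega/\pi\ge\nu$. Then $\ell^{(i)}(w)=O_i(w^{-i-1})$. Differentiating the phase equation gives $dw/d\nu=1/(1+\ell)$, so $\delta'=-\ell/(1+\ell)$, while $\gamma=(1+\ell)^{-1/2}$. Both $\delta'$ and $1-\gamma$ are thus $O(1/w)$. Each application of $d/d\nu=(1+\ell)^{-1}d/dw$ gains a further factor $1/w$. ∎

## 3 Fractional shifts

Let $L$ be even. For $-L/2\le k<L/2$, the vectors

$$\mathbf f_k=L^{-1/2}\big(e^{j\pi n(2k+1)/L}\big)_{n=0}^{L-1}$$

form an orthonormal basis, and $\mathbf f_{-1-k}=\overline{\mathbf f_k}$. For $k\ge0$ put $\tau_k=(2k+1)/L-1/2$ and $\tau_{-1-k}=-\tau_k$. Define $\mathbf H_L$ by $\mathbf H_L\mathbf f_k=j\pi\tau_k\mathbf f_k$. This matrix is real and skew-symmetric, with norm at most $\pi/2$. It generates the *fractional shifts*

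$$\boldsymbol\Phi_L(\delta)=e^{\delta\mathbf H_L}=\mathbf O_L^T\Big(\bigoplus_{k=0}^{L/2-1}G(\pi\delta\tau_k)\Big)\mathbf O_L,\tag{8}$$

where $\mathbf O_L$ is the fixed real Fourier matrix with rows $\sqrt2\,\mathrm{Re}\,\mathbf f_k$ and $-\sqrt2\,\mathrm{Im}\,\mathbf f_k$, $k\ge0$.

Let $0<\delta<1$, $d=n-n'$, and $g_L(u)=\pi/(L\sin(\pi u/L))$. Summing a geometric series gives

$$[\boldsymbol\Phi_L(\delta)]_{n,n'}=\frac2L\sum_{k=0}^{L/2-1}\cos\Big(\pi(d+\delta)\tau_k+\frac{\pi d}2\Big)=\begin{cases}\frac2\pi\sin\frac{\pi\delta}2\;g_L(d+\delta),&d\text{ even},\\[2pt]0,&d\text{ odd}.\end{cases}\tag{9}$$

Now take $L=2N$, and let $\mathbf Z$ be the $2N\times N$ matrix with columns $\mathbf f_k+\mathbf f_{-1-k}$. It has norm $\sqrt2$, and its rows $1,\dots,N-1$ are those of $\mathbf C^{\rm II}_N$. With $e_n$ denoting a unit coordinate vector, (6) says that

$$e_n^T\mathbf W_N(\rho)=\gamma(n)\,e_n^T\boldsymbol\Phi_{2N}(\delta(n))\mathbf Z=\sum_{q\ge0}\frac{\gamma(n)\delta(n)^q}{q!}\,e_n^T\mathbf H_{2N}^q\mathbf Z.\tag{10}$$

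Truncating this series costs $N$ tunable multipliers per term, and gives the earlier count quoted in Sec. 1. We will instead let neighboring rows share one shift. The next lemma shows that a band of $L$ rows needs only a shift of length $L$.

**Lemma 3.1** (Localization). *Fix $\alpha>0$. Let $I\subseteq\{1,\dots,N-1\}$ be an interval of even length $L$, and let $\mathbf R_I$ select the coordinates in $I$. For $0<\delta<1$,*

$$\mathbf R_I\boldsymbol\Phi_{2N}(\delta)=\boldsymbol\Phi_L(\delta)\mathbf R_I+\sum_{i}\sin\tfrac{\pi\delta}2\,e^{-t_i\delta}\,\mathbf M_{I,i}+\mathbf E_I(\delta).\tag{11}$$

*The sum has $O_\alpha(\log^2N)$ terms, and the real nodes $t_i$ depend only on $N$ and $\alpha$. Each $\mathbf M_{I,i}$ is real, independent of $\delta$, and of rank at most two. The entries of $\mathbf E_I$ have magnitude at most $N^{-\alpha}$.*

*Proof.* Put $h_L(t)=1/(1+e^{-tL})$. Euler's integral $\int_{\mathbb R}e^{ax}(1+e^x)^{-1}dx=\pi/\sin\pi a$ for $0<a<1$, together with $g_L(u)=-g_L(u+L)$, gives

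$$g_L(u)=\int_{\mathbb R}e^{-tu}\big(h_L(t)-\mathbf 1_{u<0}\big)\,dt,\qquad0<|u|<L.$$

Let $n\in I$, let $n'\equiv n\pmod2$, and set $u=n-n'+\delta$. By (9), the $(n,n')$ entry of $\mathbf R_I\boldsymbol\Phi_{2N}-\boldsymbol\Phi_L\mathbf R_I$ is

$$\frac2\pi\sin\frac{\pi\delta}2\int_{\mathbb R}e^{-tu}\sigma_{n'}(t)\,dt,\qquad \sigma_{n'}=\begin{cases}h_{2N},&n'\text{ left of }I,\\h_{2N}-h_L,&n'\in I,\\h_{2N}-1,&n'\text{ right of }I.\end{cases}\tag{12}$$

In these three cases we have, respectively, $1\le u\le2N-1$, $|u|\le L-1$, and $1\le-u\le2N-1$.

For $|\arg z|\le\pi/4$ we have $|1+e^{-z}|\ge1-e^{-\pi/2}$. Hence $h_L(t)=\mathbf 1_{\mathrm{Re}\,t>0}+O(e^{-L|\mathrm{Re}\,t|})$ in the sectors $|\arg(\pm t)|\le\pi/4$, and likewise for $h_{2N}$. In all three cases, the integrand of (12) is therefore analytic and $O(e^{-|\mathrm{Re}\,t|})$ in these sectors.

Substitute $t=\pm e^y$ on the two half-lines. The new integrands are analytic in the strip $|\mathrm{Im}\,y|<\pi/4$, decay uniformly there, and have uniformly bounded $L^1$ norms on horizontal lines. For such functions the trapezoidal rule with step $\Delta\le1$ has error $O(e^{-\pi^2/(2\Delta)})$ [18, Theorem 5.1]. Dropping the nodes with $|y|>Y$ adds $O(e^{-Y})$. Take $1/\Delta$ and $Y$ to be large multiples of $\log N$.

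Finally, a node $t_i$ contributes a fixed multiple of

$$\sin\tfrac{\pi\delta}2\,e^{-t_i\delta}\cdot e^{-t_in}\cdot e^{t_in'}\sigma_{n'}(t_i),\tag{13}$$

which has rank at most one on each of the two parity classes. ∎

## 4 The bandwise factorization of the KLT

Choose a resolution $\eta\in[N^{-2},1]$. Starting at row $\lceil4/\eta\rceil$, cut the rows into consecutive *bands*. The band $I$ that starts at row $n_I$ has length $L_I=2\lfloor\eta n_I/2\rfloor$, except that the last band is shortened to the largest even length that fits.

The starting rows grow by a factor of at least $1+\eta/2$, so there are $O(\eta^{-1}\log N)$ bands. There are $O(1/\eta)$ rows in no band, and we call them *exceptional*. Let $\mathbf Q(\rho)$ be the orthogonal block-diagonal matrix that equals $\boldsymbol\Phi_{L_I}(\delta(n_I))$ on each band and the identity on the exceptional rows.

**Theorem 4.1** (Bandwise factorization). *For an absolute constant $C_0$ and all $\rho\in(0,1)$,*

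$$\mathbf W_N(\rho)=\mathbf Q(\rho)\,\mathbf C^{\rm II}_N+\mathbf M(\rho)+\mathbf E(\rho),\qquad\|\mathbf E(\rho)\|\le C_0\eta.\tag{14}$$

*Here $\mathbf M(\rho)$ is a linear combination of $O(\eta^{-1}\log^3N)$ fixed real matrices of rank one, whose coefficients are bounded functions of $\rho$.*

*Proof.* Let $n$ lie in the band $I$. Then $1/n\le\eta$ and $n-n_I\le\eta n_I$, so Lemma 2.2 gives

$$|\gamma(n)\delta(n)^q-\delta(n_I)^q|=O\big((q+1)\eta\big).$$

Replace $\gamma(n)\delta(n)^q$ by $\delta(n_I)^q$ in (10), on all bands at once. The $q$-th term changes by a diagonal matrix of norm $O((q+1)\eta)$ times a submatrix of $\mathbf H_{2N}^q\mathbf Z/q!$. The total change therefore has norm

$$O(\eta)\sum_{q\ge0}\frac{(q+1)(\pi/2)^q}{q!}=O(\eta).$$

The rows in $I$ now form the matrix $\mathbf R_I\boldsymbol\Phi_{2N}(\delta(n_I))\mathbf Z$. Apply Lemma 3.1 with $\alpha=3$. Since $\mathbf R_I\mathbf Z$ consists of rows of $\mathbf C^{\rm II}_N$, the first term of (11) gives the rows of $\mathbf Q\mathbf C^{\rm II}_N$. The sum in (11) goes into $\mathbf M$. The errors of all bands together have Frobenius norm $O(N^{-2})$.

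On the exceptional rows, truncate (10) after $O(\log N)$ terms, with total error $O(N^{-2})$. Each remaining term of each row is a fixed rank-one matrix times a bounded scalar. Put these terms into $\mathbf M$, along with the negatives of the corresponding DCT rows. ∎

*Remark 4.2* (Relation to Chen's graph). By (9), $\mathbf Q$ does not mix even and odd coefficients. For even $N$, the first term of (14) thus has the shape of (1), with one correction on each branch. By (8), the two corrections together use a single layer of at most $N/2$ tunable rotations. This matches the two rotations of the exact 4-point design in [1].

## 5 Implementing the corrections at least cost

### 5.1 Rotations and multipliers

Three multiplications per rotation would give about $3N/2$ multipliers for $\mathbf Q$. The rotations within a band depend on one parameter, and this allows a further saving.

**Lemma 5.1.** *Fix $\alpha>0$, and let $\mathbf H$ be a real skew-symmetric matrix of even order $L$ and norm at most $\pi/2$. The family $\gamma e^{\delta\mathbf H}$, $\gamma,\delta\in[0,1]$, can be realized within $N^{-\alpha}$ using $L+O_\alpha(\log N)$ real tunable multipliers.*

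*Proof.* Perturb $\mathbf H$ by at most $N^{-\alpha}/2$ to a real skew-symmetric matrix $\mathbf H'$ with distinct eigenvalues. This changes the exponential by at most the same amount. Within a further $N^{-\alpha}/2$, replace $\gamma e^{\delta\mathbf H'}$ by its Taylor polynomial $f(\mathbf H')$, of degree $D=O_\alpha(\log N)$.

The matrix $\mathbf H'$ has a cyclic vector. In a fixed basis it is therefore multiplication by $z$ on real polynomials modulo its characteristic polynomial. To apply $f(\mathbf H')$, evaluate the input polynomial at $L+D$ fixed real points, multiply by the values of $f$, interpolate, and reduce. Only the $L+D$ pointwise products depend on $\gamma$ and $\delta$. ∎

### 5.2 Which rotations must be tuned

By (7) and (8), the $k$-th rotation of band $I$ sweeps an angle

$$\varphi_{I,k}=\pi\bar\delta(n_I)|\tau_k|<\pi/2$$

as $\rho$ runs over $(0,1)$. Let $\kappa(\xi)$ be the number of rotations with $\sin(\varphi_{I,k}/2)>\xi$. Define

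$$p(\xi)=1-s+s\ln s,\qquad s=\tfrac4\pi\arcsin\xi,\qquad0<\xi\le1/\sqrt2,$$

and put $p(\xi)=0$ for larger $\xi$.

**Lemma 5.2.** *Uniformly in $\xi>0$, we have $2\kappa(\xi)=Np(\xi)+O(\eta N+\eta^{-1}\log N)$.*

*Proof.* For $\xi\ge1/\sqrt2$ both $\kappa$ and $p$ vanish. Otherwise the condition reads $2|\tau_k|\bar\delta(n_I)>s$. The $\tau_k$ are the midpoints of $L_I/2$ equal cells of $[-\frac12,\frac12]$. Hence band $I$ contributes $L_IF(\bar\delta(n_I))+O(1)$ to $2\kappa$, where $F(u)=\max(0,1-s/u)$.

The function $F$ is monotone with values in $[0,1]$. Replacing each $L_IF(\bar\delta(n_I))$ by $\sum_{n\in I}F(\bar\delta(n))$ therefore changes the total by at most $\max_IL_I\le\eta N$. Adding the exceptional rows changes it by $O(1/\eta)$. The resulting sum is $N\int_0^1F(u)\,du+O(1)$, and the integral equals $1-s+s\ln s$. ∎

### 5.3 The optimal count

**Theorem 5.3** (Price of tuning). *For $1/N\le\varepsilon\le1$, each of $m_N(\varepsilon)$ and $2r_N(\varepsilon)$ lies between*

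$$Np(\varepsilon)-O\big(\sqrt N\log^2N\big)\qquad\text{and}\qquad Np(\varepsilon)+O\big(\sqrt N\log^2N+\varepsilon^{-1}\log^3N\big),$$

*with absolute implied constants.*

*Proof.* Since $dp/ds=\ln s$, the function $p$ has Lipschitz constant $O(\log N)$ on $[1/(2N),\infty)$.

*Upper bound.* Take

$$\eta=\min\Big(\frac{\varepsilon}{2(C_0+1)},\frac{\log N}{\sqrt N}\Big),\qquad\xi=\varepsilon-(C_0+1)\eta\ge\varepsilon/2.$$

An arc of the unit circle of angle $\varphi\le\pi$ lies within $\sin(\varphi/2)$ of the midpoint of its chord. So every rotation with $\sin(\varphi_{I,k}/2)\le\xi$ may be replaced by the fixed average of its two extreme positions. These rotations act in orthogonal planes, so $\mathbf Q$ changes by at most $\xi$.

There remain $\kappa(\xi)$ tunable rotations. By Lemma 5.1 with $\alpha=2$, applied in each band, they can instead be realized within $\eta$ by $2\kappa(\xi)+O(\eta^{-1}\log^2N)$ multipliers. The term $\mathbf M(\rho)$ needs $O(\eta^{-1}\log^3N)$ further elements of either kind.

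By (14), the total error is at most $\xi+\eta+C_0\eta=\varepsilon$. By Lemma 5.2, both $m_N$ and $2r_N$ are at most

$$Np(\varepsilon)+O(\eta N\log N+\eta^{-1}\log^3N),$$

which is the stated bound.

*Lower bound.* Let $\mathbf A(\rho)$ have $m$ complex multipliers and accuracy $\varepsilon$. Changing one $c_i$ in (4) changes $\mathbf A$ by a matrix of rank at most one. Hence $\mathbf A(\rho)-\mathbf A(\rho')$ has rank at most $m$.

Take $\eta=N^{-1/2}\log N$ and $\xi=\varepsilon+C_0\eta$. By (14), the matrix $(\mathbf Q(\rho)-\mathbf Q(\rho'))\mathbf C^{\rm II}_N$ is within $2\xi$ of a matrix of rank at most $m+O(\eta^{-1}\log^3N)$. At most that many of its singular values exceed $2\xi$.

Let $\rho\to0$ and $\rho'\to1$. Each rotation then contributes two singular values tending to $2\sin(\varphi_{I,k}/2)$. Therefore $2\kappa(\xi)\le m+O(\eta^{-1}\log^3N)$, and Lemma 5.2 completes the proof. ∎

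**Corollary 5.4** (The plateau). *If $\varepsilon_N\to0$ and $N\varepsilon_N/\log^3N\to\infty$, then $m_N(\varepsilon_N)\sim N$ and $r_N(\varepsilon_N)\sim N/2$.*

*Remark 5.5* (The fixed arithmetic). The rotation design uses $O(N\log^2N)$ fixed operations. The DCT and the matrices $\mathbf O_L$ cost $O(N\log N)$. For each node $t_i$, the terms (13) of all bands follow in $O(N)$ operations from partial sums over the two parity classes. The exceptional rows need $O(\log N)$ FFTs. Thus the gain over [1] is in tunable elements, and we do not claim a smaller total operation count. For the fixed changes of basis in Lemma 5.1 we claim neither speed nor numerical stability.

Table 1 collects the counts, including those of the next section.

**Table 1.** Tunable multipliers per sample as $N\to\infty$.

| Accuracy $\varepsilon$ | Necessary | Sufficient |
|---|---|---|
| $0.5$ | $0.063$ | $0.063$ |
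| $0.1$ | $0.610$ | $0.610$ |
| $0.01$ | $0.932$ | $0.932$ |
| $0.001$ | $0.990$ | $0.990$ |
| $N^{-\alpha}$, $0<\alpha<1$ | $1$ | $1$ |
| $N^{-\alpha}$, $\alpha>1$ | $5/4$ | $\lfloor\alpha\rfloor+1$ |

## 6 High accuracy: the jump near $\varepsilon=1/N$

The lower bound of Sec. 5 rests on the rank of an $N\times N$ difference, so it can never exceed $N$. To go further we compare five values of $\rho$ at once.

### 6.1 The pentagon inequality

Let $\mathbf K$ be the adjacency matrix of the 5-cycle, with indices taken modulo 5. For a tuple $\mathbf A=(\mathbf A_1,\dots,\mathbf A_5)$ of matrices of equal size, define the block matrix

$$\mathbf S(\mathbf A)=\big[K_{ik}(\mathbf A_i-\mathbf A_k)\big]_{i,k=1}^5=\mathrm{diag}(\mathbf A)(\mathbf K\otimes\mathbf I)-(\mathbf K\otimes\mathbf I)\,\mathrm{diag}(\mathbf A).\tag{15}$$

It is linear in $\mathbf A$, and $\|\mathbf S(\mathbf A)\|\le4\max_i\|\mathbf A_i\|$.

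**Lemma 6.1** (Pentagon inequality). *If $\mathbf A_1,\dots,\mathbf A_5$ are five settings of a graph (4) with $m$ complex multipliers, then $\operatorname{rank}\mathbf S(\mathbf A)\le4m$.*

*Proof.* For the componentwise product of two tuples, (15) gives

$$\mathbf S(\mathbf A\mathbf B)=\mathrm{diag}(\mathbf A)\,\mathbf S(\mathbf B)+\mathbf S(\mathbf A)\,\mathrm{diag}(\mathbf B).$$

So the rank of $\mathbf S$ is subadditive over the factors of (4). A fixed factor has $\mathbf S=0$. For a multiplier, the nonzero part of $\mathbf S$ is a skew-symmetric $5\times5$ matrix, and its rank is at most 4. ∎

It remains to show that, for the KLT, nearly all $5N$ singular values of (15) are at least of order $1/N$. We begin with the scalar case. For $a\in\mathbb C^5$ put

$$b_i=a_i-a_{i+1},\qquad v_i(a)=b_{i+1}b_{i+3}.$$

Write $\partial_w$ for the derivative with respect to $a$ in the direction $w$, and $a^2$ for the componentwise square.

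**Lemma 6.2.** *We have $\mathbf S(a)v(a)=0$. If all $b_i\ne0$, then $\mathbf S(a)$ has rank 4, and for all $u,w\in\mathbb C^5$,*

$$v^T\,\mathbf S(u)\,\partial_wv=-\det[u,w,\mathbf 1,a,a^2].\tag{16}$$

*Proof.* The $i$-th entry of $\mathbf S(a)z$ is $b_iz_{i+1}-b_{i-1}z_{i-1}$, which vanishes for $z=v$. If all $b_i\ne0$, these equations determine a kernel vector from any one of its entries. So the rank is 4.

Let $\Pi=b_1\cdots b_5$ and $\ell_i=\log b_i$. Since $b_iv_iv_{i+1}=\Pi$, the left side of (16) is

$$\sum_i(\partial_ub_i)\big(v_i\,\partial_wv_{i+1}-v_{i+1}\,\partial_wv_i\big)=\Pi\sum_i\sum_{d=1}^4(-1)^d\,\partial_u\ell_i\;\partial_w\ell_{i+d}.$$

Both sides of (16) are therefore bilinear and antisymmetric in $(u,w)$, and invariant under cyclic relabeling. It suffices to check $(u,w)=(e_1,e_2)$ and $(e_1,e_3)$. In these two cases the last display equals, respectively,

$$-b_3b_4(b_5+b_1+b_2)=(a_3-a_4)(a_4-a_5)(a_3-a_5),$$

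$$b_4(b_5+b_1)(b_2+b_3)=(a_4-a_5)(a_5-a_2)(a_2-a_4).$$

Vandermonde's formula gives the same values for the right side of (16). ∎

### 6.2 The KLT to first order in $1/N$

Put $N'=N+1$, and index the coordinates of $\mathbb C^{2N'}$ modulo $2N'$. The vectors $\mathbf g_l=(2N')^{-1/2}(e^{j\pi nl/N'})_n$ form an orthonormal basis. Let $y_l$ be the $N'$-periodic sawtooth with $y_0=0$ and $y_l=1-2l/N'$ for $0<l<N'$. It is odd in $l$.

A *symbol* is a smooth function $a(x,y)$ on $(\mathbb R/2\mathbb Z)\times[-1,1]$. It may depend on $N$, provided that it and each of its derivatives are bounded uniformly in $N$. Define a matrix $\mathrm{Op}(a)$ by

$$[\mathrm{Op}(a)\mathbf g_l]_n=a(n/N',y_l)\,[\mathbf g_l]_n.$$

Matrix-valued symbols are treated entry by entry and give block matrices.

**Lemma 6.3** (Product rule). *Let $a,b$ be symbols, and put $\hbar=2j/(\pi N')$. Then $\|\mathrm{Op}(b)\|=O(1)$, and*

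$$\mathrm{Op}(a)\mathrm{Op}(b)=\mathrm{Op}(ab)+\hbar\,\mathrm{Op}(\partial_ya\,\partial_xb)+\mathbf R+\mathbf E,$$

*where $\operatorname{rank}\mathbf R=O(\sqrt N)$ and $\|\mathbf E\|=O(N^{-3/2})$.*

*Proof.* Expand $b=\sum_q\hat b_q(y)e^{j\pi qx}$. The coefficients decay faster than any power of $|q|$, uniformly in $y$ and $N$. We have $\mathrm{Op}(b)\mathbf g_l=\sum_q\hat b_q(y_l)\mathbf g_{l+q}$. So $\mathrm{Op}(b)$ is a sum of weighted shifts with summable norms, which proves the first claim.

With $x=n/N'$, the $n$-th entry of $\mathrm{Op}(a)\mathrm{Op}(b)\mathbf g_l$ is $[\mathbf g_l]_n$ times

$$\sum_qa(x,y_{l+q})\,\hat b_q(y_l)\,e^{j\pi qx}.$$

Suppose $l$ is farther than $\sqrt N$ from every multiple of $N'$. Then $y_{l+q}=y_l-2q/N'$ for $|q|\le\sqrt N$, and the other terms contribute $O(N^{-2})$. By Taylor's formula, the sum equals $ab+\hbar\,\partial_ya\,\partial_xb+O(N^{-2})$, evaluated at $(x,y_l)$.

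The error on each such $\mathbf g_l$ thus has norm $O(N^{-2})$. Together these errors form a matrix $\mathbf E$ of Frobenius norm $O(N^{-3/2})$. The remaining $O(\sqrt N)$ basis vectors account for $\mathbf R$. ∎

The KLT is the restriction of such a matrix to a fixed subspace. Fix $\rho\in(0,1)$, so that $\theta$ is odd, $2\pi$-periodic, and analytic. For real $x$, let $\hat\omega(x)$ solve $N'\hat\omega+2\theta(\hat\omega)=\pi N'x$. Then $\hat\omega(x)-\pi x$ is odd and 2-periodic, and it is $O(1/N)$ together with all its derivatives. Hence

$$a_\rho(x,y)=\sqrt{\frac{N'}{N+\lambda(\hat\omega(x))}}\;e^{jy\theta(\hat\omega(x))}$$

is a symbol, and it converges with all derivatives to $e^{jy\theta(\pi x)}$.

For $1\le l\le N$, the $n$-th entry of $\mathrm{Op}(a_\rho)(\mathbf g_l-\mathbf g_{-l})/(j\sqrt2)$ is

$$(N+\lambda)^{-1/2}\sin(\pi nl/N'+\theta y_l)=(N+\lambda)^{-1/2}\sin(\hat\omega l+\theta),$$

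with $\lambda$ and $\theta$ evaluated at $\hat\omega=\hat\omega(n/N')$. This is odd in $n$. By (5), it equals $[\mathbf W_N]_{n-1,l-1}/\sqrt2$ for $1\le n\le N$. Therefore

$$\mathrm{Op}(a_\rho)\,\mathbf U=\mathbf V\,\mathbf W_N(\rho),\tag{17}$$

where $\mathbf U$ and $\mathbf V$ are the isometries with columns $(\mathbf g_l-\mathbf g_{-l})/(j\sqrt2)$ and $(e_l-e_{-l})/\sqrt2$, $1\le l\le N$. Neither depends on $\rho$.

### 6.3 The lower bound

**Theorem 6.4** (The jump). *Fix any five distinct values $\rho_1,\dots,\rho_5\in(0,1)$, and let $N\varepsilon_N\to0$. A graph (4) with $\|\mathbf A(\rho_i)-\mathbf W_N(\rho_i)\|\le\varepsilon_N$ for $i=1,\dots,5$ needs at least $(5/4-o(1))N$ multipliers, or at least $(5/8-o(1))N$ rotations.*

*Proof.* Let $a=(a_{\rho_1},\dots,a_{\rho_5})$, $\mathbf S=\mathbf S(a)$, and $v=v(a)$. Consider the $5\times5$ symbol

$$\boldsymbol\Gamma=\big[\mathbf Se_1,\ \mathbf Se_2,\ \mathbf Se_3,\ \mathbf Se_4,\ \partial_y\mathbf S\,\partial_xv\big],$$

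and let $\boldsymbol\Gamma_\infty$ be its limit as $N\to\infty$.

*Step 1: $\boldsymbol\Gamma_\infty$ is invertible almost everywhere.* Work with the limiting symbols $a_i=e^{jy\theta_i(\pi x)}$, where $\theta_i$ belongs to $\rho_i$. At a point where all $b_i\ne0$, the kernel of $\mathbf S$ is spanned by $v$, and $v_5\ne0$. The first four columns of $\boldsymbol\Gamma_\infty$ then span the hyperplane $v^Tz=0$. By (16), $\boldsymbol\Gamma_\infty$ is invertible there exactly when

$$\det[\partial_ya,\partial_xa,\mathbf 1,a,a^2]\ne0.$$

Divide row $i$ by $a_i$ and combine columns. For $y\ne0$ this determinant becomes a nonzero multiple of

$$\det[\theta_i,\ \theta_i',\ 1,\ \cos y\theta_i,\ \sin y\theta_i]=\frac{y^5}{12}\det[\theta_i,\ \theta_i',\ 1,\ \theta_i^2,\ \theta_i^3]+O(y^7).$$

At $x=1/2$ the numbers $\theta_i=\arctan\rho_i$ are distinct points of $(0,\pi/4)$, and $\theta_i'=-\sin^2\theta_i$. The fourth derivative of $\sin^2t$ is $-8\cos2t$, which has no zero in that interval. By Rolle's theorem, no nontrivial combination of $1,t,t^2,t^3,\sin^2t$ has five zeros there. So the last determinant is nonzero.

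Hence $\boldsymbol\Gamma_\infty(1/2,y)$ is invertible for small $y\ne0$. Since $\det\boldsymbol\Gamma_\infty$ is analytic, its zero set is closed and has measure zero.

*Step 2: an approximate inverse of norm $O(N)$.* Fix $\beta>0$. Choose a smooth function $\chi(x,y)$, independent of $N$, that vanishes near this zero set and for which $|1-\chi|^2$ has mean less than $\beta$. For large $N$, $\chi\boldsymbol\Gamma^{-1}$ is a symbol. Put

$$\boldsymbol\Psi=\mathrm{Op}\big([e_1,e_2,e_3,e_4,\hbar^{-1}v]\big)\,\mathrm{Op}(\chi\boldsymbol\Gamma^{-1}),\qquad\|\boldsymbol\Psi\|\le C_\beta N.$$

Write $\simeq$ for equality up to a matrix of rank $O(\sqrt N)$ plus a matrix of norm $O(N^{-1/2})$, with constants depending on $\beta$ and the $\rho_i$. Because $\mathbf Sv=0$, Lemma 6.3 gives

$$\hbar^{-1}\mathrm{Op}(\mathbf S)\mathrm{Op}(v)\simeq\mathrm{Op}(\partial_y\mathbf S\,\partial_xv).$$

A second use of the lemma yields

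$$\mathrm{Op}(\mathbf S)\boldsymbol\Psi\simeq\mathrm{Op}(\boldsymbol\Gamma)\mathrm{Op}(\chi\boldsymbol\Gamma^{-1})\simeq\mathbf I_5\otimes\mathrm{Op}(\chi).$$

The squared Frobenius norm of $\mathbf I-\mathrm{Op}(\chi)$ is $(2N')^{-1}\sum_{n,l}|1-\chi(n/N',y_l)|^2$. By Riemann summation it is at most $2\beta N'$ for large $N$. So at most $32\beta N'$ singular values of $\mathbf I-\mathrm{Op}(\chi)$ exceed $1/4$. For large $N$ we obtain

$$\mathrm{Op}(\mathbf S)\boldsymbol\Psi=\mathbf I+\mathbf R+\mathbf E,\qquad\operatorname{rank}\mathbf R\le160\beta N'+O(\sqrt N),\qquad\|\mathbf E\|\le\tfrac12.$$

For $z\in\ker\mathbf R$ this gives $\|\mathrm{Op}(\mathbf S)\boldsymbol\Psi z\|\ge\|z\|/2$. Thus $\boldsymbol\Psi$ is injective on $\ker\mathbf R$, the subspace $\mathcal X=\boldsymbol\Psi(\ker\mathbf R)$ has codimension $\operatorname{rank}\mathbf R$, and

$$\|\mathrm{Op}(\mathbf S)z\|\ge\frac{\|z\|}{2C_\beta N}\qquad(z\in\mathcal X).\tag{18}$$

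*Step 3: comparison with the graph.* Suppose the graph has $m$ complex multipliers. By Lemma 6.1, the kernel of $\mathbf S(\mathbf A(\rho_1),\dots,\mathbf A(\rho_5))$ has dimension at least $5N-4m$. On this kernel, $\mathbf S(\mathbf W_N(\rho_1),\dots,\mathbf W_N(\rho_5))$ has norm at most $4\varepsilon_N$.

By (17), $\mathbf I_5\otimes\mathbf U$ carries the kernel isometrically to a subspace on which $\mathrm{Op}(\mathbf S)$ has norm at most $4\varepsilon_N$. Since $N\varepsilon_N\to0$, (18) shows that this subspace meets $\mathcal X$ only in zero for large $N$. Hence

$$5N-4m\le160\beta N'+O(\sqrt N).$$

As $\beta$ was arbitrary, $m\ge(5/4-o(1))N$. A rotation counts as two complex multipliers, which gives the second claim. ∎

### 6.4 An upper bound beyond the jump

At any polynomial accuracy the price remains linear in $N$.

**Proposition 6.5.** *For fixed $\alpha>0$, we have $m_N(N^{-\alpha})\le(\lfloor\alpha\rfloor+1+o(1))N$.*

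*Proof.* Let $k=\lfloor\alpha\rfloor+1$, and use the bands of Sec. 4 with $\eta=N^{-\beta}$, where $\alpha/k<\beta<1$. In the real interval spanned by a band $I$, choose $k$ equally spaced nodes $\nu_1,\dots,\nu_k$, including both endpoints if $k\ge2$. Their Lagrange polynomials $\Lambda_i$ are $O_k(1)$ on $I$.

By Lemma 2.2 and Leibniz's rule, the $k$-th derivative of $\gamma\delta^q$ is $O_k((q+1)^k\nu^{-k})$. Interpolating $\gamma\delta^q$ at the nodes therefore has error $O_k((q+1)^k\eta^k)$ on $I$. Sum over $q$ in (10), as in Theorem 4.1. With total error $O_k(\eta^k)$ over all bands, the rows in $I$ become

$$\sum_{i=1}^k\mathop{\rm diag}_{n\in I}\big(\Lambda_i(n)\big)\;\gamma(\nu_i)\,\mathbf R_I\boldsymbol\Phi_{2N}(\delta(\nu_i))\,\mathbf Z.$$

The diagonal factors are fixed. By Lemmas 3.1 and 5.1 with exponent $k+1$, each summand needs $L_I+O_k(\log^2N)$ multipliers, and the combined error is $O_k(N^{-k})$. The exceptional rows reach this accuracy with $O_k(\log N)$ multipliers each, by truncating (10).

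The total count is at most $kN+O_k(N^\beta\log^3N)$. The error is $O_k(N^{-\beta k})$, which is below $N^{-\alpha}$ for large $N$. ∎

## 7 Conclusions

Ref. [1] isolated the dependence of the AR(1) KLT on $\rho$ in two correction stages. We have determined, to leading order, how few tunable elements can carry that dependence when fixed arithmetic is free and the operator-norm tolerance satisfies $N\varepsilon/\log^3N\to\infty$. The answer is $p(\varepsilon)N$ multipliers or half as many rotations. A graph built around the DCT-II attains it, so no other fixed core can do better in this range. Once $N\varepsilon\to0$, the failure of the corrections to commute becomes visible, and at least $5/4$ multipliers per sample are needed asymptotically.

Two questions remain open. One is the behavior in the window between $1/N$ and $\log^3N/N$. The other is the exact price beyond that window, starting with the gap between $5/4$ and $2$ at $\varepsilon=N^{-\alpha}$, $1<\alpha<2$.

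## References

[1] Y. A. Reznik, "Exact fast factorizations of the AR(1) Karhunen–Loève transform," arXiv:2609.20221, 2026.

[2] Y. A. Reznik, "Direct factorization of the Karhunen–Loève transform of AR(1) sources," arXiv:2608.06522, 2026.

[3] W. D. Ray and R. M. Driver, "Further decomposition of the Karhunen–Loève series representation of a stationary random process," *IEEE Trans. Inf. Theory* 16, 1970.

[4] R. J. Clarke, "Relation between the Karhunen–Loève and cosine transforms," *IEE Proc. F* 128, 1981; "Relation between the Karhunen–Loève and sine transforms," *Electron. Lett.* 20, 1984.

[5] W.-H. Chen, C. H. Smith, and S. C. Fralick, "A fast computational algorithm for the discrete cosine transform," *IEEE Trans. Commun.* 25, 1977.

[6] S. Fernández-Menduiña, E. Pavez, and A. Ortega, "Fast DCT+: A family of fast transforms based on rank-one updates of the path graph," *Proc. ICASSP*, 2025; arXiv:2409.08970.

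[7] M. A. Thornton, "Karhunen–Loève transforms of autoregressive windows based on matched symmetry groups," arXiv:2611.11624, 2026.

[8] Y. A. Reznik, "The butterfly is universal: Symmetric folds of AR($p$) Karhunen–Loève transforms," arXiv:2612.17439, 2026.

[9] C. Anderson and M. D. Dahleh, "Rapid computation of the discrete Fourier transform," *SIAM J. Sci. Comput.* 17, 1996.

[10] D. Ruiz-Antolín and A. Townsend, "A nonuniform fast Fourier transform based on low rank approximation," *SIAM J. Sci. Comput.* 40, 2018.

[11] C. W. Farrow, "A continuously variable digital delay element," *Proc. IEEE ISCAS*, 1988.

[12] V. Strassen, "Rank and optimal computation of generic tensors," *Linear Algebra Appl.* 52/53, 1983.

[13] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Sém. Lothar. Combin.* 52, 2004.

[14] N. Yarvin and V. Rokhlin, "An improved fast multipole algorithm for potential fields on the line," *SIAM J. Numer. Anal.* 36, 1999.

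[15] S. Winograd, *Arithmetic Complexity of Computations*, SIAM, 1980.

[16] P. Tilli, "Locally Toeplitz sequences: spectral properties and applications," *Linear Algebra Appl.* 278, 1998.

[17] J. J. Kohn and L. Nirenberg, "An algebra of pseudo-differential operators," *Comm. Pure Appl. Math.* 18, 1965.

[18] L. N. Trefethen and J. A. C. Weideman, "The exponentially convergent trapezoidal rule," *SIAM Rev.* 56, 2014.
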